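# Sharp conditions on random risk aversion for equilibrium reinsurance and investment in general stochastic volatility markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with random risk aversion maximizes an expected certainty equivalent in a market driven by a finite-dimensional, nondegenerate, non-explosive diffusion factor. The correlation between stocks and factor is at most $\varrho<1$. We ask which compactly supported distributions of risk aversion admit an equilibrium in every such market and on every horizon. Strategies are feedback rules in time and factor that give every type finite expected utility.

For exponential utility and no atom at the largest risk aversion, an equilibrium always exists if an explicit number $\Delta$ is positive. Some one-factor market has none if $\Delta$ is negative. With such an atom the same holds, except that existence is proved for bounded coefficients, or under a stronger explicit condition.

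For power utility with smallest risk aversion $\underline\gamma\ge 1/(1-\varrho^2)$, the same dichotomy holds according as the largest risk aversion is below or above $\underline\gamma+(\sqrt{\underline\gamma}-\varrho\sqrt{\underline\gamma-1})^2/(1-\varrho^2)$. The equality cases are not decided.

## 1. Introduction

Desmettre and Steffensen [2] model uncertainty about risk aversion by averaging certainty equivalents over its distribution. This criterion is time-inconsistent, so one looks for an intrapersonal equilibrium in the sense of [9]. With deterministic market coefficients the problem is well understood. Liang, Wang and Xia [3] reduce it to an integral equation, and Cheng, Liang, Wang and Xia [4] find all deterministic equilibria for power utility. Extensions treat regime switching [5], evolving preferences [6] and habit formation [7].

Kang, Gou and Huang [1] study the criterion for an insurer in Heston's model. For exponential utility and finitely many types, they obtain an equilibrium provided that a coupled Riccati system has a solution satisfying certain inequalities. They point out that power utility resists separation of variables, and they propose other volatility models for future study. According to [4, footnote 1], He, Jiang and Xia have since studied the infinite-dimensional Riccati equation of the Heston model for bounded risk aversion. We know that work only through this description.

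Outside the affine case, one faces a system of quadratic parabolic equations, one for each type, coupled through their gradients. For a related criterion, Cao, Liang, Wang and Yu [8] solve such a system when the correlation vanishes or trading is confined to a compact set. We know of no existence theorem for random risk aversion in general correlated factor markets with unconstrained investment.

This paper identifies, up to the cases listed in Section 6, the preferences for which an equilibrium exists whatever the volatility model. Its contributions are as follows.

(i) For exponential utility we give an explicit criterion on the distribution and the correlation bound (Theorem 4.1). The existence result allows any number of stocks and factors and a continuum of types. If the largest type carries no atom, it needs no growth condition on the coefficients.

(ii) For power utility with $\underline\gamma\ge1/(1-\varrho^2)$ we give a criterion that depends only on $\varrho$ and the two ends of the support (Theorem 4.2). Under it we obtain equilibria in Heston's model for arbitrary distributions and horizons.

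(iii) Both criteria are sharp. When either is strictly violated, some market with one stock and one factor has no admissible equilibrium, even among unbounded strategies.

(iv) The criteria also decide a welfare question. Under them, every type weakly prefers the equilibrium to taking no risk. When they are strictly violated, the unique equilibrium of a bounded market can be arbitrarily bad for a set of types of positive probability.

Bounding a quadratic system through combinations of its components is an idea of Bensoussan and Frehse [10], developed by Xing and Žitković [11]. Their results concern finitely many equations. Our gradient estimate uses the classical method of rescaling to a Liouville theorem. Frei and dos Reis [12] showed that quadratic systems can be unsolvable. The new ingredients here are the optimal combinations in Proposition 4.1 and the proof that their failure can be amplified to nonexistence.

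Section 2 describes the model and Section 3 characterizes equilibria. Section 4 states the main results, Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

## 2. Model setting and assumptions

Fix $T>0$, an interest rate $r$ and a number $\varrho\in(0,1)$.

### 2.1. Surplus process

As in [1], under the retention level $q\ge0$ the surplus has increments
$$a(\eta+\eta_2q)\,dt+bq\,dW_0 ,$$
where $a,b,\eta_2>0$ and $\eta\le0$. Put $\lambda_0=a\eta_2/b$.

### 2.2. Financial market

A factor $Y$ in an open set $D\subset\mathbb R^d$ and $n$ stocks follow
$$dY=\beta(t,Y)\,dt+\sigma(t,Y)\,dB,\qquad dS=\operatorname{diag}(S)\big[r\mathbf 1\,dt+\Sigma(t,Y)\big(\lambda^S(t,Y)\,dt+dW^S\big)\big].$$
The matrix $\Sigma$ is continuous and invertible. Write $\lambda=(\lambda_0,\lambda^S)$ and $W=(W_0,W^S)$. We take
$$dW=\rho\,dB+(I-\rho\rho^\top)^{1/2}dW^\perp ,$$
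where $B$ and $W^\perp$ are independent Brownian motions and the matrix $\rho(t,y)$ has zero first row.

**Definition 2.1.** The model is a *$\varrho$-market* if:

- $\beta,\sigma,\lambda,\rho$ are locally Hölder on $[0,T]\times D$, and $\beta,\sigma$ are locally Lipschitz in $y$;
- $\sigma$ is symmetric positive definite, and $\|\rho\|\le\varrho$ in operator norm;
- from every starting point, $Y$ remains in $D$ up to time $T$.

It is *bounded* if moreover $D=\mathbb R^d$ and $\beta,\sigma,\sigma^{-1},\lambda,\rho$ are bounded and uniformly Hölder.

The Heston model under Feller's condition, the $3/2$ model and the Kim–Omberg model [13] are $\varrho$-markets when $|\rho|\le\varrho$. We denote the generator of $Y$ by $\mathcal L$.

### 2.3. Wealth process

Let $X$ be the wealth and $\pi$ the amounts held in the stocks. The net forward wealth
$$\tilde X_t=e^{r(T-t)}X_t+a\eta\int_t^Te^{r(T-s)}ds$$
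satisfies $\tilde X_T=X_T$ and
$$d\tilde X=e^{r(T-t)}(bq,\Sigma^\top\pi)\cdot(\lambda\,dt+dW).$$

Set $\iota=0$ for the exponential utility $-e^{-\gamma x}/\gamma$. Set $\iota=1$ for the power utility $x^{1-\gamma}/(1-\gamma)$, in which case we require $\tilde X>0$.

A *strategy* is a locally Hölder function $p$ on $[0,T]\times D$ with $p_0\ge0$. It prescribes
$$e^{r(T-t)}(bq,\Sigma^\top\pi)=\tilde X^{\iota}\,p(t,Y).$$
The increment of $\tilde X$ (if $\iota=0$) or of $\log\tilde X$ (if $\iota=1$) is then
$$R^p_{t,s}=\int_t^s\Big(\lambda\cdot p-\frac\iota2|p|^2\Big)du+\int_t^sp\cdot dW .$$

## 3. Problem formulation and verification theorem

We index types by $k=\gamma-\iota$ and let $\Gamma$ be the law of $k$. Its support is assumed compact, with minimum $\underline k>0$ and maximum $\bar k$. Put
$$h^p_k(t,y)=-\frac1k\log\mathbb E_{t,y}\,e^{-kR^p_{t,T}} .$$
By Hölder's inequality, $h_k^p$ is nonincreasing in $k$. The certainty equivalent of type $k$ is $\tilde x+h_k^p$ if $\iota=0$ and $\tilde xe^{h^p_k}$ if $\iota=1$. Thus $h^p_k\ge0$ says that type $k$ weakly prefers $p$ to ceding all claims and holding only the bond.

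The expected certainty equivalent is $\tilde x+F(h^p)$ or $\tilde xe^{F(h^p)}$ respectively, where
$$F(h)=\int h_k\,d\Gamma\quad(\iota=0),\qquad F(h)=\log\int e^{h_k}d\Gamma\quad(\iota=1).$$
The derivative of $F$ at $h$ is the average
$$\langle\phi\rangle=\frac{\int\phi_ke^{\iota h_k}d\Gamma}{\int e^{\iota h_k}d\Gamma}.$$

**Definition 3.1.** A strategy $p$ is *admissible* if $h^p_{\bar k}(t,y)>-\infty$ for all $(t,y)$. That is, every type has finite expected utility, as in [4].

**Definition 3.2.** An admissible strategy $p$ is an *equilibrium* if, for all $(t,y)\in[0,T)\times D$ and all strategies $p'$,
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\big[F(h^p(t,y))-F(h^{p^\varepsilon}(t,y))\big]\ge0 .$$
Here $p^\varepsilon$ equals $p'$ on $[t,t+\varepsilon)$ and $p$ afterwards.

Define
$$H_k(p,z)=\lambda\cdot p-\frac\iota2|p|^2-\frac k2\big(|p|^2+2p\cdot\rho z+|z|^2\big).$$
With $z_k=\sigma\nabla h_k$, the equilibrium system is
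$$(\partial_t+\mathcal L)h_k+H_k(p,z_k)=0,\qquad h_k(T,\cdot)=0,\tag{3.1}$$
$$p=\frac{\lambda-\rho\langle kz\rangle}{\iota+\langle k\rangle}.\tag{3.2}$$
The vector (3.2) is the unique maximizer of $p\mapsto\langle H_k(p,z_k)\rangle$, and its first coordinate is positive. For a given $p$, equation (3.1) is linear in $e^{-kh_k}$. Solutions are understood to be classical, with local bounds that are uniform in $k$.

**Theorem 3.1** (Verification theorem). *Let $p$ be admissible.*

*(a) The family $h^p$ solves (3.1) on $(0,T)\times D$, and $h^p,\nabla h^p$ are continuous up to $T$. If $p$ is an equilibrium, then (3.2) holds on $(0,T)\times D$.*

*(b) If $h^p$ and $p$ solve (3.1)–(3.2) on $[0,T)\times D$, then $p$ is an equilibrium.*

*Proof.* See Appendix A. ∎

## 4. Equilibrium strategies to the optimization problem

### 4.1. Exponential utility

Here $k=\gamma$. Put $m=\int k\,d\Gamma$ and $\vartheta=\varrho/\sqrt{1-\varrho^2}$. For $K\ge\bar k$, put $P=\Gamma(\{K\})$ and
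$$G_K(\mu,\delta)=2m-K+\mu-\delta^2+2\vartheta P\sqrt K\,\delta-2\vartheta\int_{k<K}\sqrt{(K-k)(k+\mu)+k\delta^2}\;d\Gamma .$$
Define
$$\Delta(K)=\inf_{\mu\ge0}\sup_{\delta\ge0}G_K(\mu,\delta),\qquad\Delta=\Delta(\bar k),$$
and
$$\Delta_0=\inf_{\mu\ge0}G_{\bar k}(\mu,0)=\inf_{\mu\ge0}\Big\{2\mathbb E\gamma-\bar\gamma+\mu-2\vartheta\,\mathbb E\sqrt{(\bar\gamma-\gamma)(\gamma+\mu)}\Big\}.$$
Clearly $\Delta_0\le\Delta$. When $P=0$ the supremum is attained at $\delta=0$. Hence $\Delta(K)\to\Delta_0$ as $K\downarrow\bar k$, and $\Delta=\Delta_0$ if $\Gamma$ has no atom at $\bar k$.

**Theorem 4.1.** *Let $\iota=0$ and let $T>0$ be arbitrary.*

*(i) If $\Delta_0>0$, every $\varrho$-market has an equilibrium with $h_k\ge0$ for all $k\le\bar k$.*

*(ii) If $\Delta>0$, every bounded $\varrho$-market has exactly one bounded equilibrium. It satisfies $h_k\ge0$ for all $k\le\bar k$.*

*(iii) If $\Delta<0$, some $\varrho$-market with $d=n=1$ has no equilibrium. Moreover, there is $k_1<\bar k$ with the following property. For every $M$, some bounded $\varrho$-market has a unique equilibrium, and $h_k(0,0)\le-M$ for all $k\in[k_1,\bar k]$.*

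*Proof.* See Appendix C for (i) and (ii), and Appendix D for (iii). ∎

**Corollary 4.1.** *If $\bar\gamma<2\mathbb E\gamma/(1+\varrho)$, then $\Delta_0>0$. The constant $2/(1+\varrho)$ cannot be increased, even for two-point distributions. If $\Gamma(\{\bar\gamma\})>1/2$, then $\Delta>0$ for every $\varrho<1$.*

*Proof.* By Jensen's inequality,
$$G_{\bar k}(\mu,0)\ge(m+\mu)-(\bar k-m)-2\vartheta\sqrt{(\bar k-m)(m+\mu)} .$$
The right side is positive exactly when $m+\mu>\frac{1+\varrho}{1-\varrho}(\bar k-m)$. This proves the first claim.

For two-point laws with mean $m$ whose mass at $\bar k$ tends to zero, $\sup_\delta G_{\bar k}(0,\delta)$ tends to the right side at $\mu=0$. That limit is negative when $\bar k>2m/(1+\varrho)$. The last claim is proved in Appendix B. ∎

### 4.2. Power utility

Here $k=\gamma-1$, so $\underline\gamma>1$. Put
$$\gamma^*=\underline\gamma+\frac{\big(\sqrt{\underline\gamma}-\varrho\sqrt{\underline\gamma-1}\big)^2}{1-\varrho^2},\qquad K^*=\gamma^*-1=\frac{1+2\underline k-2\varrho\sqrt{\underline k(\underline k+1)}}{1-\varrho^2}.$$

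**Theorem 4.2.** *Let $\iota=1$ and let $T>0$ be arbitrary.*

*(i) If $\underline\gamma\ge1/(1-\varrho^2)$ and $\bar\gamma<\gamma^*$, the conclusions of Theorem 4.1(i) and (ii) hold.*

*(ii) If $\bar\gamma>\gamma^*$, the conclusions of Theorem 4.1(iii) hold.*

*Proof.* See Appendices C and D. ∎

Both existence results rest on the following inequality, in which the Sharpe ratio does not appear. We may adjoin an auxiliary type $K>\bar k$ to (3.1), since it has no weight in (3.2).

**Proposition 4.1.** *Let $K\ge\bar k$. If $\iota=0$, assume $\Delta(K)>0$. If $\iota=1$, assume $K<K^*$ and $\underline\gamma\ge1/(1-\varrho^2)$.*

*Then there are constants $C>0$ and $\alpha\in[0,1)$, and a nondecreasing functional $\Phi$, all independent of the market, such that*
$$\Phi(0)=0,\qquad \Phi(h+c)=\Phi(h)+\alpha c\quad\text{for constants }c,$$
*and such that, for every solution of the differential equations (3.1)–(3.2), the function $\Psi=h_K-\Phi(h)$ satisfies*
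$$(\partial_t+\mathcal L)\Psi\le C|\sigma\nabla\Psi|^2.\tag{4.1}$$

*Proof.* See Appendix B. ∎

**Remark 4.1.** Section 4.1 of [1] asserts that its Riccati system cannot explode. This needs a restriction. In the notation of [1], with $\rho=0$ and time reversed, the system becomes
$$g'=\tfrac12\sigma^2g^2-\kappa g+\tfrac12\xi^2\tfrac\gamma m\big(\tfrac\gamma m-2\big),\qquad g(0)=0.$$
Its solution explodes when $\sigma^2\xi^2\frac\gamma m(\frac\gamma m-2)>\kappa^2$.

## 5. Numerical illustrations

Take $\varrho=1/2$, as in the experiments of [1].

For exponential utility, every distribution with $\bar\gamma<\frac43\mathbb E\gamma$ has an equilibrium in all $\varrho$-markets. The two examples in [1] use $\gamma\in\{0.5,4\}$, and they lie on opposite sides of our criterion.

- With probabilities $(0.5,0.5)$, inequality (B.1) below with $w=0.2$ gives $\Delta>0.03$. Every bounded $\varrho$-market therefore has a unique bounded equilibrium.
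- With probabilities $(0.8,0.2)$, we have $G_4(0,\delta)\le-1.6+0.47\delta-\delta^2$, so $\Delta<0$. Some $\varrho$-market therefore has no equilibrium.

For power utility, $\gamma^*\approx3.11$ when $\underline\gamma=2$, and $\gamma^*\approx7.04$ when $\underline\gamma=5$. For example, every distribution on $[5,7]$ has an equilibrium on every horizon in every Heston model with $|\rho|\le1/2$ that satisfies Feller's condition.

## 6. Conclusions

Existence of an equilibrium in all $\varrho$-markets is governed by an explicit inequality between the dispersion of risk aversion and the correlation bound. The same inequality decides whether the equilibrium can leave some types worse off than taking no risk.

The following cases remain open:

- the boundaries $\Delta=0$ and $\bar\gamma=\gamma^*$;
- unbounded markets when an atom at $\bar\gamma$ makes $\Delta_0\le0<\Delta$;
- general existence for power utility with $\underline\gamma<1/(1-\varrho^2)$;
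- uniqueness in unbounded markets.

Our nonexistence results concern the strategies of Section 2.3 that are admissible in the sense of Definition 3.1. They do not say that an equilibrium fails to exist in every market when the criteria are violated.

## Appendices

We use the interior Harnack, Schauder and $W^{1,2}_q$ estimates for linear parabolic equations [14]. For $q>d+2$, the last of these gives Hölder bounds on the solution and its gradient. The estimates apply up to $T$ after extending $h$ by zero, with $\lambda=p=0$, to later times.

In a bounded market we also use the following bounds for the transition operators [15]:
$$\|\nabla P_{t,s}f\|_\infty\le C(s-t)^{-1/2}\|f\|_\infty,\qquad\|\nabla P_{t,s}f\|_\infty\le C\|\nabla f\|_\infty .$$
The right side of (3.1)–(3.2) is locally Lipschitz in $\sup_k\|h_k\|_{C^1}$. The contraction principle therefore gives a unique local solution with this norm finite, and the solution is continuous in $k$. It continues backward in time as long as the norm stays bounded. On its interval of existence $p$ is bounded, so $h=h^p$ by the Feynman–Kac formula. We call these facts the *local theory*.

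### A. Proof of Theorem 3.1

The function $u_k=e^{-kh_k^p}$ is the increasing limit of solutions of linear Dirichlet problems on an exhaustion of $D$. It is finite at $t=0$, and $u_k\le1+u_{\bar k}$. Harnack's inequality bounds it locally on $(0,T]\times D$, uniformly in $k\in[\underline k,\bar k]$. The first Dirichlet solutions bound it locally from below. Interior estimates now give the regularity in (a).

Fix $(t,y)$ and $p'$, and put $c_k=H_k(p',z_k)-H_k(p,z_k)$. By Itô's formula and the Markov property,
$$\frac{e^{-kh_k^{p^\varepsilon}(t,y)}}{u_k(t,y)}=\mathbb E\Big[N_{t+\varepsilon}\exp\Big(-k\int_t^{t+\varepsilon}c_k(s,Y_s)\,ds\Big)\Big],$$
where $N$ is a positive stochastic exponential with $N_t=1$.

Let $E$ be the event that $Y$ stays in a fixed small ball around $y$ during $[t,t+\varepsilon]$. Girsanov's theorem, applied up to the exit time, gives $\mathbb E[N_{t+\varepsilon};E]=1-o(\varepsilon)$ uniformly in $k$. Restricting the expectation to $E$ and then shrinking the ball, we obtain, uniformly in $k$,
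$$h_k^{p^\varepsilon}(t,y)\le h_k^p(t,y)+\varepsilon c_k(t,y)+o(\varepsilon).\tag{A.1}$$
Under (3.2) we have $\langle c_k\rangle\le0$. This proves (b).

If $p'-p$ has compact support, then $c_k$ is bounded near time $t$. Also $\mathbb EN_{t+\varepsilon}\le1$, so $\mathbb E[N_{t+\varepsilon};E^c]=o(\varepsilon)$. Hence (A.1) is an equality. An equilibrium therefore maximizes $\langle H_k(\cdot,z_k)\rangle$ over $[0,\infty)\times\mathbb R^n$ at each point, which is (3.2). ∎

### B. Proof of Proposition 4.1

Put $v=\rho^\top p$ and $\nu=|p|^2-|v|^2$. Then $|v|\le\varrho|p|$ and $|v|^2\le\vartheta^2\nu$.

**Exponential utility.** Write $\int'$ for the $\Gamma$-integral over $\{k<K\}$. For a weight $w(k)$ bounded above and away from zero, put
$$\bar w=\int'w,\qquad A_1=2m-K-\int'w(K-k),$$
$$A_2=\int'\frac kw-\frac{KP^2}{1+\bar w},\qquad\theta=\frac K{1+\bar w}\int'\frac wk .$$
Note that $\theta\le1$ if and only if $\int'w(K-k)/k\le1$.

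Let $S_k=\sqrt{(K-k)(k+\mu)+k\delta^2}$. The inequality $2\vartheta S_k\le wS_k^2/k+\vartheta^2k/w$ gives
$$G_K(\mu,\delta)\ge A_1-\vartheta^2A_2+\mu\Big(1-\int'\frac{w(K-k)}k\Big)-(1+\bar w)\Big(\delta-\frac{\vartheta P\sqrt K}{1+\bar w}\Big)^2,\tag{B.1}$$
with equality when $w=\vartheta k/S_k$.

*Step 1. There is a weight with*
$$\theta<1,\qquad A_1>0,\qquad A_1>\vartheta^2A_2.\tag{B.2}$$
It is enough to find one with $\theta\le1$, since $w$ can then be multiplied by a constant slightly below one.

Suppose $P\le1/2$. The function $G_K$ is convex and coercive in $\mu$, and $-G_K$ is convex and coercive in $\delta$. By the minimax theorem and continuity, there is $\delta>0$ with $\inf_\mu G_K(\mu,\delta)>0$.

Let $\mu$ attain this infimum and set $w=\vartheta k/S_k$. Then $\partial_\mu G_K=1-\int'w(K-k)/k$ is nonnegative, and it vanishes if $\mu>0$. Hence $\theta\le1$, and equality in (B.1) gives $A_1>\vartheta^2A_2$. By the Cauchy–Schwarz inequality,
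$$\int'\frac kw\ge\frac{(1-P)^2}{\int'w/k}\ge\frac{K(1-P)^2}{1+\bar w}.$$
Thus $A_2\ge0$, and so $A_1>0$.

Suppose $1/2<P<1$. Take $w=ck$ with $c=1/\int'(K-k)$. Then $\theta=1$ and $A_2=(1-2P)/(c(1-P))<0$. Let $m'$ be the mean of $k$ given $k<K$. Then
$$c\int'k(K-k)\le m'<(2P-1)K+2(1-P)m'=2m-K ,$$
so $A_1>0$.

If $P=1$, the integrals vanish and (B.2) is immediate. For $P>1/2$ we have not used $\Delta(K)>0$. In that case (B.1) proves it, which completes Corollary 4.1.

*Step 2.* Put $\Phi(h)=\int'wh_k/(1+\bar w)$, so that $\alpha=\bar w/(1+\bar w)$. Set
$$\hat z_k=z_k+v,\qquad s_k=w\hat z_k+v,\qquad Z=(1+\bar w)\sigma\nabla\Psi .$$
We have $H_k=\lambda\cdot p-\frac k2(\nu+|\hat z_k|^2)$. Equation (3.2) gives $\lambda\cdot p=m\nu+v\cdot\int k\hat z_k\,d\Gamma$. Therefore
$$-2(1+\bar w)(\partial_t+\mathcal L)\Psi=A_1\nu+\int'\frac kw\big(|s_k|^2-|v|^2\big)+2PKv\cdot\hat z_K-(1+\bar w)K|\hat z_K|^2 .$$
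Now $(1+\bar w)\hat z_K-Pv=Z+\int's_k$. Completing the square turns the right side into
$$\big(A_1\nu-A_2|v|^2\big)+\int'\frac kw|s_k|^2-\frac K{1+\bar w}\Big|Z+\int's_k\Big|^2 .$$
The first bracket is nonnegative by (B.2). By the Cauchy–Schwarz inequality,
$$\frac K{1+\bar w}\Big|\int's_k\Big|^2\le\theta\int'\frac kw|s_k|^2 .$$
The remaining terms are therefore at least $-K|Z|^2/((1+\bar w)(1-\theta))$. This proves (4.1).

**Power utility.** Put $e_0=\sqrt{\underline k}$, $e_1=\sqrt{\underline k+1}$, $\alpha=\varrho e_0/e_1$ and $\Phi=\alpha F$. The assumption on $\underline\gamma$ says that $\varrho e_1\le e_0$. Hence
$$\underline k-\alpha K^*=\frac{e_0(e_0-\varrho e_1)(e_1-\varrho e_0)}{e_1(1-\varrho^2)}\ge0,\qquad2-\alpha-\frac{\varrho^2}\alpha>0 .$$
In particular $\alpha K<\underline k$.

Let $\operatorname{Var}$ denote the variance under $\langle\cdot\rangle$. Then
$$-(\partial_t+\mathcal L)F(h)=\langle H_k\rangle-\tfrac12\operatorname{Var}z .$$
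Equation (3.2) gives $\lambda\cdot p=(1+\langle k\rangle)|p|^2+v\cdot\langle kz\rangle$. With $s_k=v+\alpha z_k$ and $Z=\sigma\nabla\Psi$, substitution yields
$$\begin{aligned}-2(\partial_t+\mathcal L)\Psi={}&\big[1-\alpha+(2-\alpha)\langle k\rangle-K\big]|p|^2-\Big(\frac{\langle k\rangle}\alpha-K\Big)|v|^2\\&+\frac1\alpha\big[\langle k|s|^2\rangle+\operatorname{Var}s\big]-K|\langle s\rangle+Z|^2 .\end{aligned}$$
Since $|v|\le\varrho|p|$ and $\langle k\rangle\ge\underline k$, the first line is at least
$$\big[1-\alpha+\underline k(2-\alpha-\varrho^2/\alpha)-K(1-\varrho^2)\big]|p|^2=(1-\varrho^2)(K^*-K)|p|^2\ge0 .$$
The second line is at least $(\underline k/\alpha)|\langle s\rangle|^2-K|\langle s\rangle+Z|^2$. This is at least $-C|Z|^2$, because $\underline k/\alpha>K$. ∎

### C. Proof of Theorems 4.1(i), (ii) and 4.2(i)

Choose $K$ as in Proposition 4.1. For Theorem 4.1(ii), take $K=\bar k$. In the other cases we can and do take $K>\bar k$. We solve (3.1)–(3.2) for all $k\in[\underline k,K]$.

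There are constants $c_0,c_1>0$ such that
$$H_k(p,z)\le c_1|\lambda|^2-c_0|z|^2.\tag{C.1}$$
For $k<K$ we also have
$$H_k(p,z_k)-H_K(p,z_K)\ge-\frac{kK}{2(K-k)}|z_k-z_K|^2.\tag{C.2}$$
The first inequality uses $|p|^2+2p\cdot\rho z+|z|^2\ge(1-\varrho)(|p|^2+|z|^2)$. The second follows by minimizing $K|z_K+v|^2-k|z_k+v|^2$ over $v$.

By Itô's formula, if a bounded function $\phi$ satisfies $(\partial_t+\mathcal L)\phi\le C|\sigma\nabla\phi|^2$, then $e^{-2C\phi(s,Y_s)}$ is a submartingale. This applies to $\Psi$ by (4.1), and to $h_k-h_K$ by (C.2).

*Step 1. Bounds on $h$.* Consider the local solution in a bounded market. Since $\Psi(T,\cdot)=0$, we get $\Psi\ge0$. Since $h_k\ge h_K$, we have $\Psi\le(1-\alpha)h_K$. Hence $h_k\ge h_K\ge0$.

By (C.1), the process $\exp\big(-2c_0[h_k(s,Y_s)+c_1\int_t^s|\lambda|^2du]\big)$ is a supermartingale. Thus
$$0\le h_k(t,y)\le-\frac1{2c_0}\log\mathbb E_{t,y}\exp\Big(-2c_0c_1\int_t^T|\lambda|^2ds\Big).\tag{C.3}$$
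Restrict the expectation to paths that stay in a compact neighbourhood of $y$. This gives a local upper bound that depends only on the coefficients in that neighbourhood.

*Step 2. A Liouville theorem.* Let $\lambda=\beta=0$ and let $\sigma,\rho$ be constant. We claim that every uniformly bounded solution on $[0,\infty)\times\mathbb R^d$ is constant in $(t,y)$.

By (C.1), $h_k(s,Y_s)$ is a bounded submartingale, so it converges. The expectation of the limit, as a function of the starting point, is a bounded solution of the backward heat equation on $[0,\infty)\times\mathbb R^d$. It is therefore a constant $c_k$. By martingale convergence the limit itself equals $c_k$, and $h_k\le c_k$.

The submartingales associated with $h_k-h_K$ and $\Psi$ give
$$h_k-h_K\ge c_k-c_K,\qquad\Psi(h)\ge\Psi(c).$$
At any point, put $e=c_K-h_K\ge0$. The first inequality says $h\ge c-e$, so $\Psi(h)\le\Psi(c)-(1-\alpha)e$. The second then forces $e=0$. Hence $h\equiv c$.

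*Step 3. Gradient bound.* Consider solutions in bounded markets on $[t_0,T]\times\mathbb R^d$, and a ball $\mathcal B$. Suppose that on $\mathcal B$ the solutions share a common bound. Suppose also that the coefficients share bounds, ellipticity constants and Hölder constants there. We claim that
$$\sup_{k,\ t,\ y\in\mathcal B}\operatorname{dist}(y,\partial\mathcal B)\,|\nabla h_k(t,y)|$$
has a common bound, independent of $t_0$.

Otherwise there are solutions $h^j$ for which this quantity tends to infinity. Choose $(k_j,t_j,y_j)$ attaining at least half of it, and let $L_j=|\nabla h^j_{k_j}(t_j,y_j)|$. Put
$$\tilde h^j_k(t,y)=h_k^j(t_j+t/L_j^2,\ y_j+y/L_j),\qquad t\ge0,$$
extended by zero beyond the terminal time.

These functions are uniformly bounded, and their gradients are at most $4$, on balls that exhaust $\mathbb R^d$. They solve the system with $\lambda$ and $\beta$ divided by $L_j$. The $W^{1,2}_q$ estimates make them and their gradients locally equicontinuous, uniformly in $k$.

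They are also monotone in $k$. Apply Helly's theorem at a countable dense set of points. Along a subsequence, $\tilde h_k^j$ and its gradient then converge locally uniformly for every $k$. By dominated convergence, the limit solves the system of Step 2. It is therefore constant, and the rescaled strategies tend to zero.

Along a further subsequence, $k_j\to k_*$ and $\tilde h^j_{k_j}\to g$ with $|\nabla g(0,0)|=1$. The function $g$ solves the differential equation in (3.1) with $p=0$ and $k=k_*$. Then $e^{-k_*g}$ is a bounded solution of the backward heat equation on $[0,\infty)\times\mathbb R^d$, and hence is constant. This is a contradiction.

*Step 4. Bounded markets.* Steps 1 and 3 bound $\sup_k\|h_k\|_{C^1}$, so the solution extends to $[0,T]$. Theorem 3.1(b) shows that $p$ is an equilibrium.

For any bounded equilibrium $p$, linear estimates bound $h^p$ and $\nabla h^p$. Theorem 3.1(a) and the local theory then give uniqueness.

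*Step 5. General markets.* Here $K>\bar k$. Take smooth cutoffs $\chi_j$ with compact support in $D$, equal to one on sets that exhaust $D$. The coefficients
$$\chi_j\beta,\qquad \chi_j\sigma+(1-\chi_j)I,\qquad \chi_j\lambda^S,\qquad \chi_j\rho$$
define bounded $\varrho$-markets.

By (C.3) and Step 3, their solutions and gradients are locally bounded, uniformly in $j$ and $k$. The compactness argument of Step 3 gives a solution $h$ of (3.1)–(3.2) on $[0,T]\times D$. It is nonnegative and nonincreasing in $k$, and $p$ is locally Hölder.

Each process $M^k_s=\exp(-k[R^p_{t,s}+h_k(s,Y_s)])$ is a positive local martingale. For $k\le\bar k$, monotonicity gives $(M^k)^{K/k}\le M^K$. Since $M^K$ is a supermartingale, $M^k$ is bounded in $L^{K/k}$ over all stopping times. It is therefore a true martingale.

Thus $h_k=h_k^p$ and $p$ is admissible. Theorem 3.1(b) completes the proof. ∎

### D. Proof of Theorems 4.1(iii) and 4.2(ii)

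Throughout, $d=n=1$, $\sigma=\Sigma=1$ and $k\in[\underline k,\bar k]$. We write $\rho$ for the scalar correlation of the stock with the factor.

We first find a compactly supported market in which some types lose a fixed amount. We then repeat it at smaller and smaller scales.

Let $\Gamma^0=\Gamma$ if $\iota=0$, and let $\Gamma^0$ be the point mass at $\underline k$ if $\iota=1$. Put $m=\int k\,d\Gamma^0$. The *reduced system* is (3.1)–(3.2) with no insurance risk and with $\langle\cdot\rangle$ replaced by the $\Gamma^0$-integral. We write it in the time to maturity $\tau$, with zero data at $\tau=0$.

*Step 1. An affine market with a loss.* Take
$$\beta=-\kappa y,\qquad \lambda^S=\xi(\tau)y,\qquad \rho=-\varrho .$$
Then $p^0=y$ and $h^0_k=\frac12g_k(\tau)y^2+\frac12\int_0^\tau g_k\,ds$ solve the reduced system if $g_k(0)=0$ and
$$g_k'=2f_k(\xi,g_k),\qquad\xi=\iota+m-\varrho\int kg_k\,d\Gamma^0,\tag{D.1}$$
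where
$$f_k(\xi,g)=\xi-\frac\iota2-\kappa g-\frac k2(1-2\varrho g+g^2).$$
We use (D.1) to define $\xi$. Put $\nu_0=1-\varrho^2$. If $\iota=1$, take $\kappa=0$. If $\iota=0$, choose $\mu\ge0$ with $\sup_\delta G_{\bar k}(\mu,\delta)<0$, and take $\kappa=\sqrt{\nu_0\bar k\mu}$.

We claim that $g_{\bar k}(S)<0$ for some $S$ in the interval of existence.

Suppose not. By comparison, $g_k$ is nonincreasing in $k$, so all $g_k$ are nonnegative. Then $\xi\le\iota+m$, and the solution is bounded and global. Moreover,
$$\int k(g_k')^2d\Gamma^0=\frac d{d\tau}\Big[-\frac{\xi^2}\varrho+2\int k\int_0^{g_k}f_k(0,g)\,dg\,d\Gamma^0\Big].$$
The left side is therefore integrable on $[0,\infty)$.

By the theorems of Helly and Arzelà–Ascoli, a sequence of time shifts tending to infinity converges to a bounded solution $(\tilde\xi,\tilde g)$ of (D.1) on $\mathbb R$. In this limit $\tilde\xi$ is constant, and $\tilde g_k$ is constant for $\Gamma^0$-almost every $k$.

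A bounded entire solution of an autonomous Riccati equation lies between the roots of its right side. Hence $f_k(\tilde\xi,\cdot)$ has real roots $r_k^-\le r_k^+$ for every $k$. Since $f_k$ is strictly decreasing in $k$, for $k<\bar k$ we have
$$r_k^-<r^-_{\bar k}\le\tilde g_{\bar k}\le\tilde g_k .$$
Thus $\tilde g_k=r_k^+$ for $\Gamma^0$-almost every $k<\bar k$.

Suppose $\iota=1$. Then (D.1) and $\tilde g_{\underline k}=r^+_{\underline k}\geq\varrho$ give $\tilde g_{\underline k}=\sqrt{(\underline k+1)/\underline k}$ and $2\tilde\xi-1=\nu_0K^*$. Real roots at $\bar k$ require $2\tilde\xi-1\ge\nu_0\bar k$. This contradicts $\bar k>K^*$.

Suppose $\iota=0$, and put $x_k=k(\tilde g_k-\varrho)+\kappa$. Then
$$2kf_k=2k(\tilde\xi-\varrho\kappa)-\nu_0k^2+\kappa^2-x_k^2 .$$
Real roots at $\bar k$ mean that $2(\tilde\xi-\varrho\kappa)=\nu_0(\bar k-\mu+\delta^2)$ for some $\delta\ge0$. Consequently,
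$$x_k=\sqrt{\nu_0\big[(\bar k-k)(k+\mu)+k\delta^2\big]}\quad\text{for a.e. }k<\bar k,\qquad x_{\bar k}\ge-\sqrt{\nu_0\bar k}\,\delta .$$
The second equation in (D.1) reads $\tilde\xi-\varrho\kappa=m\nu_0-\varrho\int x_k\,d\Gamma$. Substitution gives $G_{\bar k}(\mu,\delta)\ge0$, a contradiction.

This proves the claim. In particular, $h^0_{\bar k}(S,y)<0$ for large $|y|$.

*Step 2. A compactly supported market with a loss.* Let $\chi_N(\tau,y)\in[0,1]$ be smooth and equal to one on $[1/N,S]\times[-N,N]$. Take its support compact, and contained in positive times at which $\xi$ is defined. Put
$$\omega=1+|y|,\qquad \zeta=\int kz_k\,d\Gamma^0,\qquad L=1+\sup_{\tau\le S}\Big|\int kg_k\,d\Gamma^0\Big| .$$
Consider the reduced system with
$$\beta=-\kappa y\chi_N,\qquad\lambda^S=\xi y\chi_N,\qquad\rho=-\varrho\chi_N\min\{1,L\omega/|\zeta|\}.$$

Both $\rho$ and $p$ are Lipschitz in $\zeta$. The strategy $p$ has compact support and satisfies $|p|\le C\omega$. Hence $e^{-kh_k}$ solves a linear equation with bounded coefficients, and the local solution $h^N$ is global. Once $h^N$ is known, $\rho$ is an ordinary Hölder function of $(\tau,y)$ with $|\rho|\le\varrho$.

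We claim that for some $N$, the function $h_{\bar k}^N$ is negative somewhere in $[0,S]\times\mathbb R$.

Suppose not. Monotonicity in $k$ and (C.1) give $0\le h^N_k\le C\tau\omega^2$, uniformly in $N$. On $[1/N,S]\times[-N,N]$, the family $h^0$ solves the same system. There,
$$|p-p^0|+\omega|\rho+\varrho|\le C\min\{\omega,|\zeta-\zeta^0|\}.$$
Let $e_k=h^N_k-h^0_k$. Let $\Gamma^1$ be $\Gamma^0$ plus a unit mass at $\bar k$, and let $\|\cdot\|$ be the norm of $L^2(\Gamma^1)$. Subtracting the two equations gives
$$(\partial_\tau-\mathcal L)e_k=-\frac k2(\partial_ye_k)^2+r_k,\qquad|r_k|\le C\omega\big(|\partial_ye_k|+\min\{\omega,\|\partial_ye\|\}\big).$$

Put $\psi_k(x)=e^{-2kx}-1+2kx$. Uniformly in $k$,
$$\psi_k''+k\psi_k'\ge c(1+|\psi_k'|),\qquad\frac{(\psi_k')^2}{1+|\psi_k'|}\le C\psi_k .$$
By Itô's chain rule,
$$(\partial_\tau-\mathcal L)\psi_k(e_k)=-\tfrac12(\psi_k''+k\psi_k')(\partial_ye_k)^2+\psi_k'r_k .$$
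Young's inequality absorbs the term $\omega|\psi_k'||\partial_ye_k|$ at a cost of $C\omega^2\psi_k$. In the other term, we bound the minimum by $\|\partial_ye\|$ where $|\psi_k'|\le1$, and by $\omega$ elsewhere. That term is then at most $\varepsilon\|\partial_ye\|^2+C_\varepsilon\omega^2\psi_k$.

Integrating in $k$, we find that $U^N=\int\psi_k(e_k)\,d\Gamma^1$ satisfies
$$(\partial_\tau-\mathcal L)U^N\le C(1+y^2)U^N,\qquad0\le U^N\le e^{A(1+y^2)},$$
with $C$ and $A$ independent of $N$. Also $U^N(1/N,\cdot)\to0$ locally uniformly.

For a sufficiently large fixed $B$, the function
$$\varepsilon\exp\big(2Ae^{B(\tau-\tau_0)}(1+y^2)\big)$$
is a supersolution on $[\tau_0,\tau_0+1/B]$. It dominates $U^N$ for large $|y|$, uniformly in $N$. Comparison on bounded intervals shows that local uniform convergence $U^N\to0$ propagates from $\tau_0$ to $\tau_0+1/B$.

After finitely many steps we get $h^N_{\bar k}(S,\cdot)\to h^0_{\bar k}(S,\cdot)$. This contradicts Step 1 and proves the claim.

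By continuity in $k$, some $k_1<\bar k$ also has a negative value at some time. Make $\chi_N$ vanish immediately after that time. Because $p$ remains bounded, the value stays negative if the transition is short enough.

We have obtained Hölder coefficients $(\beta^*,\lambda^*,\rho^*)$ with compact support in $(0,S^*)\times\mathbb R$, where $\beta^*$ is smooth. Their reduced system has a solution $h^*$ with
$$h^*_{k_1}(S^*,y^*)=-2\ell<0\tag{D.2}$$
for some $y^*$. The map $k\mapsto h^*_k$ is continuous in the $C^1$ norm, uniformly in $\tau$.

*Step 3. Inserting a small copy.* We return to the full system. On $[3T/4,T]$, take $\beta=\rho=0$ and a smooth deterministic $\lambda^S(t)$ supported in the interior of this interval. The solution there is independent of $y$. Since $|p|\ge|\lambda|/\bar\gamma$, we can make $V=\int_{3T/4}^T|p|^2dt$ as large as we wish.

For any bounded continuation to earlier times, $R^p_{3T/4,T}$ is an independent Gaussian variable with variance $V$. Hence $h_k+kV/2$ is nonincreasing in $k$. If $\iota=1$, it follows that at all earlier times
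$$\langle k\rangle\le\frac{\int ke^{-kV/2}d\Gamma}{\int e^{-kV/2}d\Gamma}.$$
The right side tends to $\underline k$ as $V\to\infty$. The weights are therefore uniformly as close to $\Gamma^0$ as we wish. If $\iota=0$, they equal $\Gamma^0$.

Suppose the market has been constructed on $[t',T]$, where $t'\le3T/4$, and has a solution bounded in $C^1$. Given $y'$ and a small $\varepsilon$, extend the market to $[t'-\varepsilon^2S^*,t']$ by
$$(\beta,\lambda^S,\rho)(t'-\varepsilon^2\tau,\ y'+\varepsilon y)=(\varepsilon^{-1}\beta^*,\ \varepsilon^{-1}\lambda^*,\ \rho^*)(\tau,y).$$

The rescaled solution $\tilde h$ solves the system of $h^*$ with three changes:

- its initial gradient is $O(\varepsilon)$;
- there is an insurance risk with Sharpe ratio $\varepsilon\lambda_0$;
- the weights are $\langle\cdot\rangle$ instead of $\Gamma^0$.

Put $E(\tau)=\sup_k\|\partial_y(\tilde h_k-h^*_k)(\tau)\|_\infty$. As long as $E\le1$, Duhamel's formula gives
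$$E(\tau)\le C\int_0^\tau\frac{E(s)+\epsilon_V+\varepsilon}{\sqrt{\tau-s}}\,ds+\varepsilon\sup_k\|\partial_yh_k(t',\cdot)\|_\infty .$$
Here $\epsilon_V\to0$ as $V\to\infty$, by the continuity of $h^*$ in $k$. The constants $C$ and $\epsilon_V$ do not depend on the market constructed so far on $[t',3T/4]$.

Fix $V$ large, once and for all. For all sufficiently small $\varepsilon$, Gronwall's inequality keeps $E$ small, so the solution continues through the new interval. Duhamel's formula and (D.2) then give
$$h_{k_1}(t'-\varepsilon^2S^*,\ y'+\varepsilon y^*)\le h_{k_1}(t',y')-\ell.\tag{D.3}$$
We can repeat this operation at the new point. Hence $h_{k_1}$ can be driven below any level, within an arbitrarily small region of time and space.

*Step 4. Assembly.* Put $t_j=T/2+2^{-j-1}T$ and $J_j=[4j-\frac12,4j+\frac12]$ for $j\ge1$. Let $\mathsf c_j>0$ be the probability that a Brownian motion started at zero stays below $4j+2$ up to time $t_{j+1}$ and lies in $J_j$ at that time. Choose $M_j$ with $\mathsf c_je^{k_1M_j}\to\infty$.

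We construct the market on $[t_{j+1},t_j]$ inductively.

1. Starting from $(t_j,4j)$, apply (D.3) finitely many times, with all supports inside $J_j$. We obtain $s_j\in(t_{j+1},t_j)$ and an open interval $O_j\subset J_j$ on which $h_{k_1}(s_j,\cdot)<-M_j$.
2. On $[t_{j+1},s_j]$, set $\lambda^S=\rho=0$. Choose a smooth drift, compactly supported in $(t_{j+1},s_j)\times(4j-1,4j+1)$, that takes every point of $J_j$ into $O_j$ with probability at least $1/2$. A strong drift toward the centre of $O_j$ does this. The strategy (3.2) is bounded on this interval, so the solution continues.

On $[0,T/2]$, set $\beta=\lambda^S=\rho=0$.

Each compact set of factor values meets only finitely many blocks, so the coefficients have the required local regularity. The factor cannot explode, because it must cross each gap between blocks as a Brownian motion. We have therefore defined a $\varrho$-market.

Suppose that $p$ is an equilibrium in this market. By Theorem 3.1(a), it satisfies (3.2). Hence $p_0\le\lambda_0/\underline\gamma$, and the stock position vanishes wherever $\lambda^S=\rho=0$.

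On each interval $[t_j,T]$, the correlation $\rho$ has compact support and $\lambda$ is bounded. So the continuous function $p$ is bounded there. By the local theory, $h^p$ coincides there with the solution that we constructed.

Start the factor at $(0,0)$. Before time $t_{j+1}$, all active blocks lie above $4j+3$. Consider the event that $Y$ stays below $4j+2$ until $t_{j+1}$, lies in $J_j$ at $t_{j+1}$, and lies in $O_j$ at $s_j$. This event has probability at least $\mathsf c_j/2$, and on it no stock is held before $s_j$.

Since $W_0$ is independent of $B$ and $p_0$ is bounded, Jensen's inequality conditional on $B$ gives
$$e^{-k_1h^p_{k_1}(0,0)}\ge\tfrac12e^{-C}\,\mathsf c_je^{k_1M_j},\tag{D.4}$$
with $C$ independent of $j$. Letting $j\to\infty$ contradicts admissibility. The market has no equilibrium.

Finally, keep only the first $j$ blocks. The resulting market is bounded, and the constructed solution extends to $t=0$. It is an equilibrium by Theorem 3.1(b). It is the only one, because every equilibrium of this market is bounded.

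Inequality (D.4) still holds in this market, and $h_k\le h_{k_1}$ for $k\ge k_1$. Taking $j$ large proves the remaining assertion. ∎

## References

[1] J.-H. Kang, Z. Gou, N.-J. Huang, Equilibrium reinsurance and investment strategies for insurers with random risk aversion under Heston's SV model, arXiv:2412.19050.

[2] S. Desmettre, M. Steffensen, Equilibrium investment with random risk aversion, *Mathematical Finance* 33 (2023).

[3] Z. Liang, S. Wang, J. Xia, An integral equation in portfolio selection with time-inconsistent preferences, arXiv:2412.02446.

[4] W. Cheng, Z. Liang, S. Wang, J. Xia, Equilibrium investment with random risk aversion: (non-)uniqueness, optimality, and comparative statics, arXiv:2512.00830.

[5] X. Chen, G. Guan, Z. Liang, Equilibrium portfolio selection under beliefs-dependent utilities, arXiv:2410.16621.

[6] L. De Gennaro Aquino, S. Desmettre, Y. Havrylenko, M. Steffensen, Equilibrium investment under dynamic preference uncertainty, arXiv:2512.21149.

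[7] Q. Liu, N. Wang, Q. Zhou, Equilibrium life-cycle strategies under random risk aversion and habit formation, arXiv:2612.19595.

[8] Y. Cao, Z. Liang, S. Wang, X. Yu, Equilibrium portfolio selection under utility-variance analysis of log returns in incomplete markets, arXiv:2511.05861.

[9] T. Björk, M. Khapko, A. Murgoci, On time-inconsistent stochastic control in continuous time, *Finance and Stochastics* 21 (2017).

[10] A. Bensoussan, J. Frehse, Smooth solutions of systems of quasilinear parabolic equations, *ESAIM: Control, Optimisation and Calculus of Variations* 8 (2002).

[11] H. Xing, G. Žitković, A class of globally solvable Markovian quadratic BSDE systems and applications, *Annals of Probability* 46 (2018).

[12] C. Frei, G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, *Mathematics and Financial Economics* 4 (2011).

[13] T. S. Kim, E. Omberg, Dynamic nonmyopic portfolio behavior, *Review of Financial Studies* 9 (1996).

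[14] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[15] A. Friedman, *Partial Differential Equations of Parabolic Type*, Prentice-Hall, 1964.
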